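\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\title{A Reversed Quantum-Classical Performance Separation\\ under Linear Changes of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leng, Zheng, and Wu [arXiv:2311.00811] proved that Quantum Hamiltonian Descent (QHD) efficiently minimizes a sum of $d$ double wells hidden by an orthogonal matrix. We ask what happens when the matrix is only invertible, with condition number $\kappa$. Averaged noisy gradient descent followed by Newton's method still succeeds in $\poly(d,\kappa)$ steps. QHD does not tolerate the change. For slightly tilted quartic wells, we prove that slow QHD misses the global minimum unless one of its parameters is exponential in $\kappa$, even for $d=2$. For the exact quartic of Leng, Zheng, and Wu, a constant $\kappa$ reduces the spectral gap from $\Omega(1)$ to $e^{-\Omega(d)}$. Finally, for every $\kappa>1$, some double well in their class suffers the same collapse of the gap.
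\end{abstract}

\section{Introduction}
An optimization problem rarely comes with a preferred coordinate system. A linear change of variables preserves the minima, the saddle points, and the heights of all barriers. For classical gradient methods, its usual price is a polynomial in the condition number.

Quantum Hamiltonian Descent (QHD)~\cite{qhd} is a quantum counterpart of these methods. Leng, Zheng, and Wu~\cite{lzw} showed that it solves, in polynomial time, a family of instances with $2^d$ local minima on which standard classical solvers perform poorly. Each instance is a separable function composed with a hidden rotation. Herman et al.~\cite{herman} extended this guarantee to rotated block-separable functions. Bharadwaj, Luo, and Zhou~\cite{blz} obtained polylogarithmic evolution time for rotated square wells. These two papers also give classical algorithms that exploit the hidden structure.

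All three analyses of QHD use the rotation invariance of the Laplacian, which keeps the state a product state in the hidden coordinates. In this work, we ask whether orthogonality is a convenience of these proofs or a requirement of the algorithm. We show that it is a requirement.

\subsection{Problem formulation}
We call a smooth function $w\colon\R\to[0,\infty)$ an \emph{admissible well} if it has a unique zero $y^*$, satisfies $w''(y^*)>0$, has another local minimum, and equals a monic quartic polynomial for large $|y|$. Admissible wells are well-formed in the sense of~\cite{lzw} (see Section~\ref{sec:tools}). Our main examples are
\[
w^{(b)}(y)=y^4-y^2+by+\text{const},\qquad 0<b\le 1/2 .
\]
The well used in the experiments of~\cite{lzw} is $w^{(1/16)}$.

\begin{definition}[Sheared instances]
Let $F(y)=\sum_{j=1}^d w(y_j)$ and $F_A(x)=F(Ax)$. For $\kappa\ge1$, the class $\mathcal C_\kappa(w,d)$ consists of all $F_A$ such that the singular values of $A\in\R^{d\times d}$ lie in $[1/\kappa,1]$.
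\end{definition}

The instances of~\cite{lzw} form the class $\mathcal C_1(w,d)$. A $\delta$-approximate solution is a point within distance $\delta$ of the global minimizer $x^*$. We study the operators
\[
H_A(\lambda)=-\frac1{2\lambda}\nabla^2+\lambda F_A\qquad\text{on }L^2(\R^d),
\]
with ground energy $E_A(\lambda)$ and spectral gap $\Delta_A(\lambda)$. As in~\cite[Algorithm~1]{lzw}, QHD with parameters $(\lambda_f,\epsilon)$ starts in the ground state of $H_A(1/\lambda_f)$, evolves by
\begin{equation}\label{eq:qhd}
i\epsilon\,\partial_t\Psi=H_A(\lambda(t))\Psi,\qquad \lambda(t)=e^{2t}/\lambda_f,\qquad 0\le t\le\log\lambda_f,
\end{equation}
and measures the position. For $\kappa=1$, the gap is bounded below uniformly in $d$ and $\lambda$, and the parameters prescribed in~\cite{lzw} are $\lambda_f=\Theta(d/\delta^2)$ and $\epsilon=\Theta(1/(d\log\lambda_f))$.

\subsection{Main theoretical results}
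Our first result concerns the output of the algorithm.

\begin{theorem}[Informal version of Theorems~\ref{thm:trap} and~\ref{thm:classical}]
Fix a small $b>0$. For large $\kappa$, there is an explicit instance in $\mathcal C_\kappa(w^{(b)},d)$ on which QHD succeeds with probability at most $(C/\kappa)^{\lfloor d/2\rfloor}$ whenever $e^{-c\kappa}\le\epsilon\le\kappa^{-5}$ and $C\le\lambda_f\le e^{c\kappa}$. A classical algorithm that never learns $A$ solves every instance in this class in $\poly(d,\kappa)$ steps.
\end{theorem}

For $\kappa=\log^2d$, QHD thus fails with the parameters of~\cite{lzw} and with every polynomial slowdown of them. For $\kappa=d^{1/5}$, the failure persists up to evolution time $\exp(\Omega(d^{1/5}))$. In both cases, QHD does worse than guessing one of the $2^d$ local minima at random.

Our second result shows that the spectral gap collapses even when $\kappa$ is constant.

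\begin{theorem}[Informal version of Theorems~\ref{thm:quartic} and~\ref{thm:near}]
In each of the following cases, for all large $d$, some $F_A\in\mathcal C_\kappa(w,d)$ has $\inf_\lambda\Delta_A(\lambda)\le e^{-\Omega(d)}$:
\begin{enumerate}
\item $w=w^{(1/16)}$, and $\kappa$ is a sufficiently large absolute constant;
\item $\kappa>1$ is arbitrary, and $w$ is a suitable admissible well that depends only on $\kappa$.
\end{enumerate}
\end{theorem}

The reason for the contrast is simple. The Gibbs measure of $F_A$ is a linear image of a product measure, but the ground state of $H_A(\lambda)$ is not. In the hidden coordinates, $A$ acts as a mass matrix, and the zero-point energy couples the wells. This creates barriers that are absent from the objective.

\subsection{Related work, implications, and limitations}
Adiabatic optimization is known to fail on some easy discrete problems~\cite{vdmv} and with unstructured drivers~\cite{fggn}. First-order transitions caused by low-lying local minima are a standard mechanism~\cite{ac,akr}. In continuous space, Koh and Deng~\cite{kd} observed trapping by zero-point energy in one-dimensional simulations, and Abe and Nagai~\cite{an} used the kinetic metric of QHD as a preconditioner. In our examples, the landscape is one on which QHD provably succeeds, and only the linear coordinates change. To our knowledge, no earlier work proves a lower bound for QHD in this setting.

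The proof for $w^{(1/16)}$ may be of independent interest. The Gaussian (Hartree) approximation to a quartic double well predicts a first-order transition that a single particle cannot have~\cite{stevenson,weinstein}. We show that a random mass matrix makes this approximation to the energy arbitrarily accurate, so the transition really occurs.

Our results have three limitations. First, Theorem~\ref{thm:trap} requires a small tilt $b$, and we have not verified that $b=1/16$ is small enough. Second, Theorems~\ref{thm:quartic} and~\ref{thm:near} bound the gap, so they do not exclude success by a non-adiabatic route. Third, the lower bounds concern QHD with the Euclidean Laplacian. A kinetic term adapted to $A$ would restore the product structure, so our results also show that preconditioning can save QHD an exponential factor.

\paragraph{Notation.}
We write $\bar y=d^{-1}\sum_jy_j$. For $\varphi\colon\R\to\R$ and $v\ge0$, we let $\varphi_v(y)=\E\varphi(y+\sqrt vZ)$, where $Z$ is standard normal. Operator inequalities are understood as quadratic forms. The positive constants $c,C$ may change from line to line and never depend on $d$.

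\section{Preliminaries}
\subsection{Hidden coordinates and standard tools}\label{sec:tools}
In the coordinates $y=Ax$, the operator $H_A(\lambda)$ becomes
\begin{equation}\label{eq:G}
H(\lambda)=-\frac1{2\lambda}\nabla\cdot G\nabla+\lambda F(y),\qquad G=AA^\top .
\end{equation}
In particular, all our instances may be composed with a further hidden rotation. For $\mu>0$, we also obtain the unitary equivalence
\begin{equation}\label{eq:scale}
H_{\mu A}(\lambda)\cong\mu H_A(\lambda/\mu).
\end{equation}
The ground state of~\eqref{eq:G} is unique, positive, and continuous in $\lambda$. We use three more standard facts.

\emph{Localization identity.} For a real, bounded, Lipschitz function $\zeta$,
\begin{equation}\label{eq:ims}
\re\ip{\zeta^2u}{Hu}=\ip{\zeta u}{H\zeta u}-\frac1{2\lambda}\int(\nabla\zeta\cdot G\nabla\zeta)|u|^2 .
\end{equation}

\emph{Harmonic approximation}~\cite{simon}. Let $W\ge0$ be smooth with quartic growth and finitely many zeros, all non-degenerate. As $h\to0$, the $n$-th eigenvalue of $-\frac h2\partial^2+h^{-1}W$ converges to the $n$-th eigenvalue of the direct sum of the harmonic oscillators at the zeros.

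\emph{Convex potentials}~\cite{bl}. If $W''\ge k>0$ on an interval, then the Dirichlet operator $-\frac\mu2\partial^2+W$ has gap at least $\sqrt{\mu k}$. This follows from the log-concavity of its ground state relative to the harmonic one, together with the Brascamp--Lieb variance inequality.

For an admissible well, the one-dimensional gap is continuous and positive in $\lambda$. It tends to $\sqrt{w''(y^*)}$ as $\lambda\to\infty$, and rescaling shows that it has order $\lambda^{-1/3}$ as $\lambda\to0$. Admissible wells are therefore gapped in the sense of~\cite{lzw}. Their other conditions are immediate, with the bound on $w''$ read on compact sets as it is there.

\subsection{A criterion for exponentially small gaps}
The next lemma is an Agmon-type estimate~\cite{agmon}.

\begin{lemma}\label{lem:bottle}
Fix $0<\lambda_1<\lambda_2$, $y_0\in\R$, and $c_0,\delta_0>0$. Let $G\le2I$ and $q=\bar y-y_0$. Suppose that for each $\lambda\in[\lambda_1,\lambda_2]$ there is $c_\lambda\ge c_0$ such that
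\begin{equation}\label{eq:bottle}
H(\lambda)-E_A(\lambda)\ge c_\lambda d\left(\one\{q\in J_\lambda\}-\tfrac14\right).
\end{equation}
Here $J_\lambda=(-\infty,\delta_0]$ at one endpoint, $J_\lambda=[-\delta_0,\infty)$ at the other, and $J_\lambda=[-\delta_0,\delta_0]$ in between. Then, for large $d$, some $\lambda\in[\lambda_1,\lambda_2]$ has $\Delta_A(\lambda)\le e^{-cd}$.
\end{lemma}
\begin{proof}
Let $\phi$ be the ground state, and take expectations under $\phi^2$. By~\eqref{eq:ims},
\[
\ip{\zeta\phi}{(H-E_A)\zeta\phi}\le\lambda_1^{-1}\E|\nabla\zeta|^2 .
\]
Take $\zeta=(e^{ad(\delta_0-|q|)}-1)_+$ with $a^2=c_0\lambda_1/8$. Since $|\nabla q|^2=1/d$, \eqref{eq:bottle} gives $\frac34\E\zeta^2\le\frac14(\E\zeta^2+1)$. Hence
\[
p:=\Pr[|q|\le\delta_0/2]\le(e^{ad\delta_0/2}-1)^{-2}.
\]
Let $f$ be $2q/\delta_0$ clipped to $[-1,1]$. Applying~\eqref{eq:bottle} to $\phi$ gives $\Pr[q\in J_\lambda]\le1/4$, so $\E f$ has opposite signs at the two endpoints. At some $\lambda$ we have $\E f=0$. There $f\phi\perp\phi$, and
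\[
\Delta_A(\lambda)\le\frac{\E|\nabla f|^2}{\lambda_1\E f^2}\le\frac{4p}{\lambda_1\delta_0^2d(1-p)}.\qedhere
\]
\end{proof}

\section{Trapping of the quantum dynamics}\label{sec:trap}
\subsection{Main result}
Let $A$ be block diagonal, with $\lfloor d/2\rfloor$ copies of
\[
B=\frac1{\sqrt2}\begin{pmatrix}1&\kappa^{-1}\\-1&\kappa^{-1}\end{pmatrix}
\]
and an extra diagonal entry $1$ if $d$ is odd. The singular values of $B$ are $1$ and $1/\kappa$.

\begin{theorem}\label{thm:trap}
There are absolute constants $b_0,c,C>0$ with the following property. Let $w=w^{(b)}$ with $0<b\le b_0$, let $d\ge2$, and suppose that
\[
\kappa\ge C,\qquad C\le\lambda_f\le e^{c\kappa},\qquad e^{-c\kappa}\le\epsilon\le\kappa^{-5}.
\]
Then QHD on $F_A$ returns a $\frac12$-approximate solution with probability at most $(C/\kappa)^{\lfloor d/2\rfloor}$.
\end{theorem}

\begin{remark}
The restriction $\epsilon\le\kappa^{-5}$ reflects the normalization $\|A\|=1$. Our proof allows $\lambda$ to start anywhere in $[e^{-c\kappa},1/C]$ and to end anywhere in $[1,e^{c\kappa}]$. By~\eqref{eq:scale}, the matrix $\kappa^5A$, which has the same condition number, traps QHD for all $e^{-c\kappa/2}\le\epsilon\le1$ and $\kappa^5\le\lambda_f\le e^{c\kappa/2}$. Accuracy is then measured in the coordinates $y$.
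\end{remark}

Throughout this section and Appendix~\ref{app:corr}, $\kappa$ is large, and constants do not depend on $\kappa$, $t$, or $b$.

\subsection{2D model problem}
The blocks evolve independently, so we study one of them. Write $y_1=s+z$, $y_2=s-z$, and $\nabla_\kappa^2=\partial_z^2+\kappa^{-2}\partial_s^2$. Up to a scalar, the block Hamiltonian is $-\frac1{4\lambda}\nabla^2_\kappa+2\lambda U_1$, where
\[
U_a(s,z)=s^4+6s^2z^2+z^4-a^2(s^2+z^2)+a^3bs .
\]
The variable $s$ is heavy. We will show that the fluctuations of $z$ hold it near $0$ at every time, while the global minimum has $s<-1/\sqrt2$.

To treat all $\lambda$ at once, put
\[
h=\frac1{1+2\lambda},\qquad a=(1-h)^{1/3},\qquad\text{so that}\qquad \dot h=-2h(1-h),\quad\dot a=\tfrac23ah .
\]
Substituting $\Psi(s,z,t)=a\Phi(as,az,t)$ turns~\eqref{eq:qhd} into
\begin{equation}\label{eq:rescaled}
i\epsilon(\partial_t+\Lambda)\Phi=a^{-1}K\Phi,\qquad K=-\tfrac h2\nabla_\kappa^2+h^{-1}U_a,\qquad\Lambda=\tfrac23h(s\partial_s+z\partial_z+1).
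\end{equation}
The operator $\Lambda$ is real and antisymmetric. From now on, $(s,z)$ denotes the rescaled variables.

For fixed $s$, the motion in $z$ is governed by
\[
k_{h,p}=-\tfrac h2\partial_z^2+h^{-1}(z^4-pz^2),\qquad p=a^2-6s^2 .
\]
Let $e(h,p)$ and $\phi$ be its ground energy and ground state, and let $m=\int z^2\phi^2$.

\begin{lemma}\label{lem:fast}
There are $\gamma\in(0,1)$ and $C$ such that the following hold for $a\in[0,1)$, $h=1-a^3$, and $|p-a^2|\le1/2$.
\begin{enumerate}
\item The gap of $k_{h,p}$ on even functions is at least $\gamma$.
\item $m+|\partial_pm|\le C$ and $\|\partial_p\phi\|^2\le C/h$.
\item At $p=a^2$, we have $12m-2p\ge2\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scaling gives $k_{h,p}\cong\sqrt p\,k_{hp^{-3/2},1}$ for $p>0$. As $h\to0$, the harmonic approximation therefore shows that the even gap tends to $2\sqrt p$ and that $m\to p/2$, uniformly in $p\in[1/4,3/2]$. Away from $h=0$, the parameters range over a compact set. This proves item~1 and the bound on $m$.

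By item~1 and~\eqref{eq:ims}, $\gamma\|(z^2-m)\phi\|^2\le2hm$. Item~2 now follows from
\[
\partial_p\phi=h^{-1}(k_{h,p}-e)^{-1}(z^2-m)\phi,\qquad\partial_pm=2\ip{(z^2-m)\phi}{\partial_p\phi}.
\]
For item~3, differentiate the eigenvalue equation in $z$ and pair it with $\phi'$. This gives
\[
12m-2p=\int(z^4-pz^2)''\phi^2=2h\ip{\phi'}{(k_{h,p}-e)\phi'}>0 .
\]
At $p=a^2$, the left side is continuous in $a\in[0,1)$ and tends to $4$ as $a\to1$.
\end{proof}

The effective (Born--Oppenheimer) potential of the heavy variable is
\[
V(s)=s^4-a^2s^2+a^3bs+h\,e(h,a^2-6s^2).
\]
Since $h\,\partial_pe=-m$, we have $V'(0)=a^3b$ and
\[
V''(s)=12s^2-2a^2+12m-144s^2\partial_pm\ge2\gamma-Cs^2\qquad(|s|\le1/8).
\]
Fix $r\in(0,1/8]$ such that $\gamma\le V''\le C$ on $[-r,r]$, and set $b_0=\gamma r/8$. The minimum $V_0$ of $V$ on $[-r,r]$ is then attained in $[-r/8,0]$. With $c_0=\gamma r^2/256$, we get
\begin{equation}\label{eq:wall}
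V(s)-V_0\ge2c_0\qquad\text{for }r/4\le|s|\le r .
\end{equation}
This local well is present during the entire evolution.

\subsection{The trapped state}
Let $K_D$ be $K$ on the strip $|s|<r$, with Dirichlet conditions, restricted to functions even in $z$. Let $E(t)$ be its ground energy and $\psi(t)>0$ its normalized ground state.

\begin{lemma}\label{lem:strip}
We have $E\le V_0/h+C/\kappa$, and the gap of $K_D$ is at least $c/\kappa$.
\end{lemma}
\begin{proof}
Consider the Dirichlet operator $S=-\frac h{2\kappa^2}\partial_s^2+h^{-1}(V-V_0)$ on $(-r,r)$, with ground state $u_0$ and ground energy $E_S$. A trial function of width $\sqrt{h/\kappa}$ gives $E_S\le C/\kappa$. By convexity, the gap of $S$ is at least $\sqrt\gamma/\kappa$.

Let $\phi_s$ denote $\phi$ at $p=a^2-6s^2$, so that $\|\partial_s\phi_s\|^2\le C/h$. The trial function $u_0(s)\phi_s(z)$ gives $E-V_0/h\le E_S+C/\kappa^2$.

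Now write any $f$ in the form domain as $u(s)\phi_s+f_\perp$, with $f_\perp\perp\phi_s$ for every $s$. Projecting $\partial_sf$ onto $\phi_s$ gives, with norms taken in $z$,
\[
\|\partial_sf\|^2\ge|u'-\ip{\partial_s\phi_s}{f_\perp}|^2\ge(1-\kappa^{-1})|u'|^2-C\kappa h^{-1}\|f_\perp\|^2 .
\]
Together with Lemma~\ref{lem:fast}, this yields
\[
\ip f{(K_D-V_0/h)f}\ge(1-\kappa^{-1})\ip u{Su}+(\gamma-C/\kappa)\|f_\perp\|^2 .
\]
Restricting to $u\perp u_0$ and using the min-max principle, we find a gap of at least $\sqrt\gamma/\kappa-C/\kappa^2$.
\end{proof}

The state $\psi$ is only an approximate eigenstate of $K$, so we cannot quote an adiabatic theorem. We use the first term of the usual adiabatic expansion (see, e.g.,~\cite{teufel}) and control its tails. Define
\[
g=\dot\psi+\Lambda\psi\perp\psi,\qquad\psi_1=a(K_D-E)^{-1}g\perp\psi .
\]
Let $\chi(s)\in[0,1]$ be a smooth cutoff, supported in $(-r,r)$ and equal to $1$ on $[-r/2,r/2]$. The following lemma is proved in Appendix~\ref{app:corr}.

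\begin{lemma}\label{lem:corr}
We have $\|\psi_1\|\le C\kappa^2$ and $\|(\partial_t+\Lambda)\psi_1\|\le C\kappa^3$. Moreover, there is $c_2>0$ such that, for $u\in\{\psi,\psi_1\}$,
\[
\|(1-\chi)u\|+\|[K,\chi]u\|+\|[\Lambda,\chi]u\|\le Ce^{-c_2\kappa}.
\]
\end{lemma}

\subsection{The initial state}
\begin{lemma}\label{lem:init}
If $\lambda_f\ge C$, then the ground state $\Phi(0)$ of $K$ on $\R^2$ satisfies $\|\Phi(0)-\psi(0)\|\le C\kappa^{-1/2}$.
\end{lemma}
\begin{proof}
At $t=0$, we have $a\le(2/\lambda_f)^{1/3}$. Since $e(h,p)$ decreases in $p$,
\[
V(s)-V(0)\ge s^4-a^2s^2-a^3b|s|\ge s^4/2\qquad\text{for all }|s|\ge r/4,
\]
provided that $\lambda_f$ is large. Thus $V\ge V_0$ on $\R$, and $V\ge V_0+c$ for $|s|\ge r/4$.

We have $K\ge V/h$, and the ground energy of $K$ is at most $E\le V_0/h+C/\kappa$. Hence $\Phi=\Phi(0)$ has mass at most $C/\kappa$ in $|s|\ge r/4$. By~\eqref{eq:ims},
\[
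\ip{\chi\Phi}{(K_D-E)\chi\Phi}\le\frac h{2\kappa^2}\|\chi'\Phi\|^2\le C\kappa^{-3}.
\]
The function $\chi\Phi$ is even in $z$. By Lemma~\ref{lem:strip}, its component orthogonal to $\psi$ has norm at most $C/\kappa$. Since $\Phi$ and $\psi$ are nonnegative unit vectors, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}
\begin{proof}
After removing a global phase, \eqref{eq:rescaled} reads $\mathcal L\Phi=0$, where $\mathcal L=i\epsilon(\partial_t+\Lambda)-a^{-1}(K-E)$. Set $\widetilde\Phi=\chi(\psi+i\epsilon\psi_1)$. By the definition of $\psi_1$, the two terms involving $g$ cancel, and
\[
\mathcal L\widetilde\Phi=-\epsilon^2\chi(\partial_t+\Lambda)\psi_1+\left(i\epsilon[\Lambda,\chi]-a^{-1}[K,\chi]\right)(\psi+i\epsilon\psi_1).
\]
We have $a^{-1}\le\lambda_f$. The evolution is unitary, so Duhamel's formula and Lemmas~\ref{lem:corr} and~\ref{lem:init} give
\[
\|\Phi(t)-\widetilde\Phi(t)\|\le C\kappa^{-1/2}+C\epsilon\kappa^2+C\log\lambda_f\left(\epsilon\kappa^3+\lambda_f\epsilon^{-1}e^{-c_2\kappa}\right).
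\]
With $c=c_2/4$ in the hypotheses, the right side is at most $C\kappa^{-1/2}$.

The function $\widetilde\Phi$ vanishes for $|s|\ge r$, and $a\ge1/2$ at the final time. In the original variables, the output of a block therefore satisfies $|y_1+y_2|\le4r\le1/2$ with probability at least $1-C/\kappa$.

Since $y^*<-1/\sqrt2$, any such $(y_1,y_2)$ is at distance more than $1/2$ from $(y^*,y^*)$. As $\|A\|\le1$, one such block already forces $|x-x^*|>1/2$. The blocks are independent, and the theorem follows.
\end{proof}

\section{Exponentially small gaps at bounded condition number}\label{sec:gap}
\subsection{Main results}
\begin{theorem}\label{thm:quartic}
There are absolute constants $\kappa_*,c>0$ and a compact interval $I\subset(0,\infty)$ such that, for all large $d$, some $F_A\in\mathcal C_{\kappa_*}(w^{(1/16)},d)$ has $\min_{\lambda\in I}\Delta_A(\lambda)\le e^{-cd}$.
\end{theorem}

\begin{theorem}\label{thm:near}
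For every $\kappa>1$, there are an admissible well $w$, a constant $c>0$, and a compact interval $I\subset(0,\infty)$ such that, for all large $d$, some $F_A\in\mathcal C_\kappa(w,d)$ has $\min_{\lambda\in I}\Delta_A(\lambda)\le e^{-cd}$.
\end{theorem}

The interval $I$ does not depend on $d$, so QHD passes through it once $\lambda_f$ exceeds a constant.

\subsection{The Gaussian energy of the quartic well}
Let $w=w^{(1/16)}$. Then
\[
w_v(y)=y^4+(6v-1)y^2+y/16+3v^2-v+\text{const}.
\]
On $y<0$, the equation $w_v'(y)=0$ reads $2y^2+6v-1=1/(32|y|)$. It has a unique solution $y(v)\in(-1,0)$. This solution is continuous and strictly increasing in $v\ge0$, and $y(1/6)=-1/4$. With $\mathcal E(v)=w_v(y(v))$, direct expansion gives
\begin{equation}\label{eq:growth}
w_v(y)-\mathcal E(v)=(y-y(v))^2\left((y+y(v))^2+\frac1{32|y(v)|}\right)\ge\frac{(y-y(v))^2}{32}.
\end{equation}
The kinetic energy of a Gaussian state of variance $v$ has the form $u/v$. We therefore define
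\[
e_*(u)=\min_{v>0}\left(\mathcal E(v)+u/v\right),\qquad u\in[u_1,u_2]:=[1/2000,1].
\]
For $\delta_0>0$, put $J_{u_1}=[-\delta_0,\infty)$, $J_{u_2}=(-\infty,\delta_0]$, and $J_u=[-\delta_0,\delta_0]$ otherwise. The next lemma says that the center of the optimal Gaussian jumps over $-1/4$.

\begin{lemma}\label{lem:hartree}
There are $\delta_0,c_3>0$ with the following property. If $u\in[u_1,u_2]$, $v>0$, and $y+1/4\in J_u$, then
\[
\mathcal E(v)+u/v\ge e_*(u)+c_3\qquad\text{or}\qquad|y-y(v)|\ge\delta_0 .
\]
\end{lemma}
\begin{proof}
Suppose that $v=1/6$ attains $e_*(u)$. Then $(-1/4,1/6)$ minimizes $w_v(y)+u/v$ jointly in $(y,v)$. The condition $6y^2+6v-1=u/v^2$ forces $u=1/96$. The Hessian at this point is
\[
\begin{pmatrix}12y^2+2(6v-1)&12y\\12y&6+2u/v^3\end{pmatrix}=\begin{pmatrix}3/4&-3\\-3&21/2\end{pmatrix}.
\]
Its determinant is $-9/8$, a contradiction.

Next, $\mathcal E'(v)=6y(v)^2+6v-1=4y(v)^2+1/(32|y(v)|)$. Thus $\mathcal E'\ge1/32$ everywhere, and $\mathcal E'\le6$ for $v\le1/6$. Comparing with $u/v^2$, we see that all minimizers have $v<1/6$ at $u_1$, and $v>1/6$ at $u_2$.

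The pairs $(u,v)$ with $v$ a minimizer form a compact set. Hence $|y(v)+1/4|\ge3\delta_0$ on this set, for some $\delta_0>0$. By compactness again, if $c_3$ is small and $\mathcal E(v)+u/v<e_*(u)+c_3$, then $|y(v)+1/4|\ge2\delta_0$. Moreover, $y(v)+1/4$ is then negative at $u_1$ and positive at $u_2$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quartic}}
We make the particle light on a random subspace $L$ of small proportional dimension, and heavy on $L^\perp$. Every state then has approximately Gaussian fluctuations in its coordinates, with one common variance $\hat v$. The following statement is proved in Appendix~\ref{app:gauss}.

\begin{proposition}\label{prop:gauss}
Fix $\eta,K_0>0$ and a finite set $\Theta\subset\R$. There is $\alpha\in(0,1)$ such that, for all large $d$, there is an orthogonal projection $P$ of rank $n=\lceil\alpha d\rceil+2$ with $\max_jP_{jj}\le(1+\eta)\alpha$ and the following property.

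Let $\psi\in C_0^\infty(\R^d)$ be real and normalized, and let $Y\sim\psi^2$ satisfy $\E|Y|^2\le K_0d$. Then $Y$ can be coupled with a random variable $\hat v>0$ such that
\begin{equation}\label{eq:kin}
\|P\nabla\psi\|^2\ge\frac{\alpha^2d}4\,\E[1/\hat v]-\sqrt d,
\end{equation}
and, with probability at least $1-\eta$,
\begin{equation}\label{eq:pot}
\frac{F(Y)}d+\theta\bar Y\ge\min_y\left(w_{\hat v}(y)+\theta y\right)-\eta\qquad\text{for all }\theta\in\Theta .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
Set $\Theta=\{0,\pm\delta_0/16\}$ and $c_*=\min(c_3,\delta_0^2/32)$. Since $w(y)\ge y^2-C$, we can fix $K_0$ such that $\E|Y|^2>K_0d$ implies $\E F(Y)/d\ge\max e_*+c_*$. For a small $\eta$, take $\alpha$ and $P$ from Proposition~\ref{prop:gauss}, and put
\[
A=P+\kappa^{-1}(I-P),\qquad u=\frac{\alpha^2}{8\lambda^2},\qquad q=\bar y+\frac14 .
\]
We consider the interval of $\lambda$ on which $u\in[u_1,u_2]$.

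\emph{Lower bound.} By~\eqref{eq:growth}, $\min_y(w_v(y)+\theta y)\ge\mathcal E(v)+\theta y(v)-8\theta^2$. On the event~\eqref{eq:pot}, we therefore have
\[
\frac{F(Y)}d\ge\mathcal E(\hat v)+\max_{\theta\in\Theta}\left(\theta(y(\hat v)-\bar Y)-8\theta^2\right)-\eta .
\]
The maximum is nonnegative, and it is at least $\delta_0^2/32$ if $|y(\hat v)-\bar Y|\ge\delta_0$. By Lemma~\ref{lem:hartree}, on the same event,
\[
u/\hat v+F(Y)/d\ge e_*(u)+c_*\one\{q\in J_u\}-\eta .
\]
Off this event, the left side is nonnegative. Since $G\ge P$, \eqref{eq:kin} shows that $\ip\psi{H\psi}/(\lambda d)$ is at least the expectation of the left side minus $o(1)$. Thus, for large $d$,
\begin{equation}\label{eq:lower}
\frac{H(\lambda)}{\lambda d}\ge e_*(u)+c_*\one\{q\in J_u\}-C\eta,
\end{equation}
with an absolute constant $C$. States with $\E|Y|^2>K_0d$ satisfy this inequality by the choice of $K_0$. It is enough to test real states in $C_0^\infty$, because the operator is real and $C_0^\infty$ is a form core.

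\emph{Upper bound.} Let $v$ attain $e_*(u)$. Take $\psi^2$ to be the Gaussian density with mean $(y(v),\dots,y(v))$ and covariance $(v/\alpha)P+\kappa^{-1}(I-P)$. Its kinetic energy divided by $\lambda d$ is
\[
\frac1{8\lambda^2d}\left(\frac{n\alpha}v+\frac{d-n}\kappa\right)\le\frac uv+\frac1{8\lambda^2\kappa}+o(1).
\]
The numbers $P_{jj}/\alpha$ are at most $1+\eta$ and have average at least $1$. The coordinate variances $v_j$ are therefore bounded, and $d^{-1}\sum_j|v_j-v|\le C(\eta+\kappa^{-1})$. If $\kappa$ is large in terms of $\eta$ and $\alpha$, we obtain $E_A(\lambda)/(\lambda d)\le e_*(u)+C\eta$.

For small $\eta$, this bound and~\eqref{eq:lower} give~\eqref{eq:bottle} with $c_\lambda=\lambda c_*$. Lemma~\ref{lem:bottle} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:near}}
Here the two wells have different curvatures, and the zero-point energy favors configurations in which all coordinates choose the same well. This is a form of ``order by disorder''~\cite{villain}.

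\begin{proof}
\emph{The instance.} Let $\omega_0=2$, $\omega_1=1$, and $Q_j(y)=\frac12\omega_j^2(y-j)^2$ for $j=0,1$. Put $I_0=(-\infty,2/3]$ and $I_1=[1/3,\infty)$. Fix a smooth $W$ such that $W=Q_j$ on $[j-1/4,j+1/4]$, $W\ge Q_j$ on $I_j$, and $W(y)=y^4$ for large $|y|$.

Let $\rho$ be smooth, with values in $[0,1]$, equal to $0$ on $[-1/4,1/4]$ and to $1$ outside $(-1/3,1/3)$. For $b\in(0,1)$, the well $w=W+b\rho$ is admissible, and $w\ge Q_j+bj$ on $I_j$.

We may assume that $d$ is a power of two, since adding decoupled coordinates cannot increase the gap. Let $M$ be the normalized Sylvester--Hadamard matrix. It is symmetric and orthogonal, and $M_{ij}^2=1/d$. Take $G=I+\tau M$, with $\tau>0$ so small that $(1+\tau)/(1-\tau)\le\kappa^2$. By~\eqref{eq:scale}, we may ignore the normalization $\|A\|\le1$. We consider $\lambda\in[\lambda_1,\lambda_2]=[1/(4b),1/b]$. The implied constants below do not depend on $\tau$ or $b$.

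\emph{Harmonic energies.} For $\sigma\in\{0,1\}^d$, let $p=\bar\sigma$ and $\Omega=\operatorname{diag}(\omega_{\sigma_i})$. Let $H_\sigma$ be~\eqref{eq:G} with $F$ replaced by $\sum_i(Q_{\sigma_i}(y_i)+b\sigma_i)$. Its ground energy is
\[
E_\sigma=\lambda bpd+\tfrac12\Tr(\Omega G\Omega)^{1/2}.
\]
Second-order perturbation theory gives
\[
\Tr(\Omega G\Omega)^{1/2}=\Tr\Omega+\frac\tau2\sum_i\Omega_{ii}M_{ii}-\frac{\tau^2}4\sum_{i,j}M_{ij}^2\frac{\Omega_{ii}\Omega_{jj}}{\Omega_{ii}+\Omega_{jj}}+O(\tau^3d).
\]
The remainder is uniform by Cauchy's estimate, because the square root is analytic and bounded in norm for complex $|\tau|<1/16$. The linear term is $O(\sqrt d)$. The double sum equals
\[
d\left((1-p)^2+\tfrac12p^2+\tfrac43p(1-p)\right)=d\left(1-\tfrac p2-\tfrac16p(1-p)\right).
\]
Therefore, with $\ell(p)=(1-\tau^2/8)(1-p/2)+\lambda bp$,
\begin{equation}\label{eq:cw}
E_\sigma/d=\ell(p)+\frac{\tau^2}{48}p(1-p)+O(\tau^3+d^{-1/2}).
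\end{equation}
Let $\ell_*=\min(\ell(0),\ell(1))$. The affine function $\ell$ has slope at most $-1/5$ at $\lambda_1$, and at least $1/2$ at $\lambda_2$.

\emph{Upper bound.} For constant $\sigma$, the ground state of $H_\sigma$ is Gaussian with coordinate variances $O(1/\lambda)$. Since $|w-Q_j-bj|\le C|y-j|^4$, it gives
\[
E_A(\lambda)/d\le\ell_*+O(\tau^3+d^{-1/2}+b).
\]

\emph{Lower bound.} Choose smooth $\chi_j$ supported in $I_j$, with $\chi_0^2+\chi_1^2=1$, and put $\chi_\sigma(y)=\prod_i\chi_{\sigma_i}(y_i)$. Since $\chi_0\chi_0'+\chi_1\chi_1'=0$,
\[
\sum_\sigma\nabla\chi_\sigma\cdot G\nabla\chi_\sigma=\sum_iG_{ii}\left(\chi_0'(y_i)^2+\chi_1'(y_i)^2\right)\le Cd .
\]
Summing~\eqref{eq:ims} over $\sigma$ gives $H\ge\sum_\sigma\chi_\sigma H_\sigma\chi_\sigma-Cd/\lambda$. Set aside a fraction $\lambda^{-1/2}$ of the quadratic part of the potential of $H_\sigma$. Using $|y-\sigma|^2\ge d(\bar y-p)^2$, we get
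\[
H_\sigma\ge E_\sigma-Cd\lambda^{-1/2}+\tfrac12d\lambda^{1/2}(\bar y-p)^2 .
\]
Take $q=\bar y-1/2$ and $\delta_0=1/8$, with $J_{\lambda_1}=(-\infty,\delta_0]$ and $J_{\lambda_2}=[-\delta_0,\infty)$. Suppose that $q\in J_\lambda$. There are three cases.
\begin{itemize}
\item If $|\bar y-p|\ge1/8$, the last term is at least $d$ for small $b$.
\item If $p\in[1/4,3/4]$, the quadratic term in~\eqref{eq:cw} is at least $\tau^2/256$.
\item Otherwise, either $\lambda=\lambda_1$ and $p<1/4$, or $\lambda=\lambda_2$ and $p>3/4$. Then $\ell(p)\ge\ell_*+1/20$.
\end{itemize}
Combining these bounds, we obtain
\[
\frac{H(\lambda)-E_A(\lambda)}d\ge\frac{\tau^2}{256}\one\{q\in J_\lambda\}-O(\tau^3+b^{1/2}+d^{-1/2}).
\]
Choose $\tau$ small, then $b$ small, and then $d$ large. Lemma~\ref{lem:bottle} applies.
\end{proof}

\section{A classical algorithm for all sheared instances}\label{sec:classical}
Herman et al.~\cite{herman} solve the rotated instances by Langevin dynamics at inverse temperature of order $\log d$, followed by gradient descent. Their exponent depends on $w$. We modify this idea in two ways: averaging permits a constant temperature, and Newton's method removes the need for orthogonality.

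Given $f=F_A$, make $N$ independent runs of
\[
x\leftarrow x-\tau\nabla f(x)+\sqrt{2\tau/\beta}\,\xi,\qquad\xi\sim\mathcal N(0,I),
\]
each started from $\mathcal N(0,I)$ and lasting $T/\tau$ steps. Average the $N$ endpoints, and run Newton's method from the average.

\begin{theorem}\label{thm:classical}
Let $w$ be admissible and $d\ge2$. With $\beta=O(1)$, $N=O(\log d)$, $T=O(\kappa^2\log(d\kappa))$, $\tau=1/\poly(d,\kappa)$, and $O(1+\log\log(d\kappa/\delta))$ Newton steps, this algorithm finds a $\delta$-approximate solution to any $f\in\mathcal C_\kappa(w,d)$ with probability at least $2/3$. The degree of the polynomial does not depend on $w$.
\end{theorem}
\begin{proof}
Choose $r>0$ such that Newton's method for $w$ converges quadratically on $[y^*-r,y^*+r]$. Choose $\beta$ such that the mean of $\pi\propto e^{-\beta w}$ is within $r/2$ of $y^*$.

The well $w$ is a bounded perturbation of a strongly convex function. Hence $\pi^{\otimes d}$ satisfies a log-Sobolev inequality with a constant independent of $d$~\cite{bgl}. The Gibbs measure $\pi_A\propto e^{-\beta f}$ is its image under the $\kappa$-Lipschitz map $A^{-1}$, so its log-Sobolev constant is $O(\kappa^2)$. The initial relative entropy is $O(d(1+\log\kappa))$. By entropy decay and Pinsker's inequality, the Langevin diffusion $X_t$ is within total variation distance $1/(20N)$ of $\pi_A$ at time $T$.

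We have $x\cdot\nabla f(x)\ge\kappa^{-2}|x|^2-Cd$ and $\|\nabla^2f(x)\|\le C(1+|x|^2)$. By It\^o's formula, each fixed moment of $X_t$ is at most $\poly(d,\kappa)$, uniformly in $t$. As in~\cite{dalalyan}, Girsanov's theorem bounds the relative entropy of the diffusion with respect to its discretization by
\[
\frac\beta4\int_0^T\E\left|\nabla f(X_t)-\nabla f(X_{\tau\lfloor t/\tau\rfloor})\right|^2dt\le T\tau\poly(d,\kappa).
\]
For $\tau=1/\poly(d,\kappa)$, the endpoints can thus be coupled to equal $N$ independent samples of $\pi_A$, except with probability $1/10$.

Each hidden coordinate of the average of these samples is a mean of $N$ independent sub-Gaussian variables with law $\pi$. For $N=O(\log d)$, all $d$ coordinates lie within $r$ of $y^*$, except with probability $1/10$. Newton's method is affine invariant and acts on them by $y_j\leftarrow y_j-w'(y_j)/w''(y_j)$. Finally, $|x-x^*|\le\kappa\sqrt d\max_j|y_j-y^*|$, which gives the number of Newton steps.
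\end{proof}

\begin{thebibliography}{99}\small
\bibitem{an} Y. Abe and R. Nagai, Quantum Riemannian Hamiltonian descent, arXiv:2603.28624.
\bibitem{agmon} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
\bibitem{akr} B. Altshuler, H. Krovi, and J. Roland, Anderson localization makes adiabatic quantum optimization fail, PNAS 107 (2010).
\bibitem{ac} M. H. S. Amin and V. Choi, First-order quantum phase transition in adiabatic quantum computation, Phys. Rev. A 80 (2009).
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{blz} S. Bharadwaj, D. Luo, and L. Zhou, CV-QAOA: Efficient low-depth quantum optimization of continuous variables, arXiv:2610.06815.
\bibitem{bl} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. 22 (1976).
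\bibitem{dalalyan} A. S. Dalalyan, Theoretical guarantees for approximate sampling from smooth and log-concave densities, J. R. Stat. Soc. B 79 (2017).
\bibitem{vdmv} W. van Dam, M. Mosca, and U. Vazirani, How powerful is adiabatic quantum computation?, arXiv:quant-ph/0206003.
\bibitem{df} P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, Ann. Statist. 12 (1984).
\bibitem{em} A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inf. Theory 68 (2022).
\bibitem{eldan} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Related Fields 176 (2020).
\bibitem{fggn} E. Farhi, J. Goldstone, S. Gutmann, and D. Nagaj, How to make the quantum adiabatic algorithm fail, arXiv:quant-ph/0512159.
\bibitem{herman} D. Herman, G. Ozgul, A. Apte, J. L. Kim, A. Prakash, J. Shen, and S. Chakrabarti, Mechanisms for quantum advantage in global optimization of nonconvex functions, arXiv:2510.03385.
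\bibitem{kd} Y. W. Koh and Y. Deng, Box model of quantum annealing, arXiv:2605.07144.
\bibitem{qhd} J. Leng, E. Hickman, J. Li, and X. Wu, Quantum Hamiltonian descent, arXiv:2303.01471.
\bibitem{lzw} J. Leng, Y. Zheng, and X. Wu, A quantum-classical performance separation in nonconvex optimization, arXiv:2311.00811.
\bibitem{rr} A. Rahimi and B. Recht, Random features for large-scale kernel machines, NIPS 2007.
\bibitem{simon} B. Simon, Semiclassical analysis of low lying eigenvalues I, Ann. Inst. H. Poincar\'e A 38 (1983).
\bibitem{stevenson} P. M. Stevenson, Gaussian effective potential: Quantum mechanics, Phys. Rev. D 30 (1984).
\bibitem{teufel} S. Teufel, \emph{Adiabatic Perturbation Theory in Quantum Dynamics}, Springer, 2003.
\bibitem{villain} J. Villain, R. Bidaux, J.-P. Carton, and R. Conte, Order as an effect of disorder, J. Physique 41 (1980).
\bibitem{weinstein} M. Weinstein, Adaptive perturbation theory I: Quantum mechanics, arXiv:hep-th/0510159.
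\end{thebibliography}

\appendix
\section*{Appendices}
\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}
\paragraph{Uniform form bounds.}
Let $U_*$ be the minimum of $U_1$ on the closed strip, attained at $(s_*,\pm z_*)$. Up to a time-dependent scalar, $K_D$ equals
\[
\widehat K=-\frac h2\nabla_\kappa^2+\frac{U_1-U_*}h+\frac{1+a}{1+a+a^2}(s^2+z^2)+(1+br-bs)\ge1 .
\]
Its ground energy $\widehat E$ is bounded. Indeed, an even trial function of width $\sqrt h$ around $\pm z_*$ gives $V_0\le V(s_*)\le U_*+Ch$, and Lemma~\ref{lem:strip} applies.

Write $\|u\|_\pm=\|\widehat K^{\pm1/2}u\|$, and let $\mathcal H_\pm$ be the corresponding spaces. As sets, they do not depend on $t$. The four terms of $\widehat K$ are nonnegative, and the first two time derivatives of each coefficient are bounded by a constant times that coefficient. Hence $\partial_t\widehat K$ and $\partial_t^2\widehat K$ have norm at most $C$ from $\mathcal H_+$ to $\mathcal H_-$.

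Let $\Pi$ be the projection onto $\psi$, and let $R=(K_D-E)^{-1}(1-\Pi)$. By Lemma~\ref{lem:strip}, $R$ has norm at most $C\kappa$ from $\mathcal H_-$ to $\mathcal H_+$, and $\|\widehat KR\|\le C\kappa$. We have
\[
\dot\psi=-R(\partial_t\widehat K)\psi,\qquad\dot R=-R\,\partial_t(\widehat K-\widehat E)\,R-\dot\Pi R-R\dot\Pi .
\]
It follows that $\|\dot\psi\|_+\le C\kappa$, $\|\dot R\|_{\mathcal H_-\to\mathcal H_+}\le C\kappa^2$, and $\|\ddot\psi\|_+\le C\kappa^2$.

\paragraph{The dilation term.}
We have $\|\nabla u\|\le C\kappa h^{-1/2}\|u\|_+$ and $\|(1+z^2)u\|\le C\|u\|_+$. Thus $\Lambda$ and $\dot\Lambda$ have norm at most $C\kappa$ from $\mathcal H_+$ to $\mathcal H_-$. Integration by parts gives
\[
\tfrac h2\|z\partial_zu\|^2\le\re\ip{z^2u}{\widehat Ku}+\tfrac h2\|u\|^2\le C\|\widehat Ku\|^2,
\]
so we also have $\|\Lambda u\|\le C\kappa\|\widehat Ku\|$. Consequently, $\|g\|\le C\kappa$ and $\|\dot g\|_-\le C\kappa^2$. For $\psi_1=aRg$, we conclude that
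\[
\|\widehat K\psi_1\|\le C\kappa^2,\qquad\|\dot\psi_1\|+\|\Lambda\psi_1\|\le C\kappa^3 .
\]

\paragraph{Exponential tails.}
Let $\vartheta(s)=\sqrt{c_0}\,\kappa(|s|-r/4)_+$ and $v=e^\vartheta u$. By~\eqref{eq:wall} and Lemma~\ref{lem:strip},
\[
K_D-E\ge2c_0\one\{|s|>r/4\}-C/\kappa .
\]
The gradient term in~\eqref{eq:ims} with $\zeta=e^\vartheta$ is at most $c_0\|v\|^2/2$, and $v=u$ for $|s|\le r/4$. The quantity $X=\re\ip v{e^\vartheta(K_D-E)u}$ therefore satisfies
\[
X\ge c_0\|v\|^2-C\|u\|^2,\qquad X\ge\|v\|_+^2-C\|v\|^2 .
\]
Combining the two inequalities gives
\begin{equation}\label{eq:agmon}
\|e^\vartheta u\|_+\le C\left(\|u\|+\|e^\vartheta(K_D-E)u\|_-\right).
\end{equation}
Since $|\vartheta'|\le C\kappa$, conjugation by $e^\vartheta$ preserves the bounds $C$ and $C\kappa$ for $\partial_t\widehat K$ and $\Lambda$ from $\mathcal H_+$ to $\mathcal H_-$. Now apply~\eqref{eq:agmon} successively to
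\[
(K_D-E)\psi=0,\qquad(K_D-E)\dot\psi=-\big(\partial_t(\widehat K-\widehat E)\big)\psi,\qquad(K_D-E)\psi_1=ag .
\]
We obtain $\|e^\vartheta\psi\|_+\le C$, $\|e^\vartheta\dot\psi\|_+\le C\kappa$, and $\|e^\vartheta\psi_1\|_+\le C\kappa^2$.

The operators $1-\chi$, $[K,\chi]=-\frac h{2\kappa^2}(2\chi'\partial_s+\chi'')$, and $[\Lambda,\chi]=\frac23hs\chi'$ are uniformly bounded from $\mathcal H_+$ to $L^2$, also after conjugation by $e^\vartheta$. They are supported where $\vartheta\ge\sqrt{c_0}\,\kappa r/4$. The lemma follows with $c_2=\sqrt{c_0}\,r/8$.\qed

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
The proof combines uniform convergence of random Fourier features~\cite{rr}, stochastic localization~\cite{eldan,em}, and a two-copy computation in the style of Diaconis and Freedman~\cite{df}.

\subsection{The random subspace}
\begin{lemma}\label{lem:subspace}
Fix $\eta',R_0>0$. For sufficiently small $\alpha>0$ and all large $d$, there is a subspace $L$ of dimension $n=\lceil\alpha d\rceil+2$ whose projection satisfies $\max_jP_{jj}\le(1+\eta')\alpha$, and such that
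\begin{equation}\label{eq:rff}
\Big|\frac1d\sum_je^{i\xi_j}-e^{-|\xi|^2/2d}\Big|\le\eta'\qquad\text{for all }\xi\in L\text{ with }|\xi|\le R_0\sqrt d .
\end{equation}
\end{lemma}
\begin{proof}
Let $L$ be the range of a $d\times n$ standard Gaussian matrix $\Gamma$ with rows $\Gamma_j$. With probability tending to one, the singular values of $\Gamma/\sqrt d$ lie in $[1-2\sqrt\alpha,1+2\sqrt\alpha]$, and $\max_j|\Gamma_j|^2\le(1+o(1))n$. This bounds $P_{jj}=\Gamma_j(\Gamma^\top\Gamma)^{-1}\Gamma_j^\top$.

On this event and for small $\alpha$, the function $z\mapsto d^{-1}\sum_je^{i\Gamma_jz}$ is $2$-Lipschitz. For fixed $z$, Hoeffding's inequality shows that it is within $\eta'/4$ of $e^{-|z|^2/2}$, except with probability $4e^{-c\eta'^2d}$. The ball $|z|\le2R_0$ has an $(\eta'/12)$-net of size at most $(1+48R_0/\eta')^n$. For small $\alpha$, a union bound gives error at most $\eta'/2$ on the whole ball.

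Finally, every $\xi$ in~\eqref{eq:rff} equals $\Gamma z$ for some $z$ in this ball, and $|z|^2=|\xi|^2/d+O(R_0^2\sqrt\alpha)$.
\end{proof}

\subsection{The common variance}
Take $L$ from Lemma~\ref{lem:subspace}, with $\eta'\le\eta$ and $R_0$ to be chosen below. Let $B_\tau$ be an independent Brownian motion in $L$, and consider the observation
\[
O_\tau=\big((I-P)Y,\ \tau PY+B_\tau\big).
\]
Let $\mu_\tau$ and $\Sigma_\tau$ be the conditional mean and covariance of $Y$ given $O_\tau$. The standard filtering identity is $d\mu_\tau=\Sigma_\tau\,dW_\tau$, where $W$ is a Brownian motion in $L$~\cite{eldan,em}. It gives
\[
\int_0^\infty\E\Tr\Sigma_\tau^2\,d\tau\le\E|Y|^2\le K_0d .
\]
Fix $\tau\in(0,d^{-1/2}]$ with $\E\Tr\Sigma_\tau^2\le K_0d^{3/2}$, and drop the subscript. Define
\[
\xi=Y-\mu\in L,\qquad\hat v=|\xi|^2/d .
\]
Then $\hat v>0$ almost surely, and $\E\hat v\le K_0$. If $\xi'$ is a conditionally independent copy of $\xi$ given $O$, then
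\begin{equation}\label{eq:overlap}
\E|\xi\cdot\xi'|/d\le(\E\Tr\Sigma^2)^{1/2}/d\le\sqrt{K_0}\,d^{-1/4}.
\end{equation}

\subsection{Kinetic energy}
Let $\gamma_\tau$ be the density of $B_\tau$. The function $f(y,o)=\psi(y)\gamma_\tau(o-\tau Py)^{1/2}$ squares to the joint density of $Y$ and $\tau PY+B_\tau$. The cross term in $|P\nabla_yf|^2$ integrates to zero in $o$, so
\[
\iint|P\nabla_yf|^2\,dy\,do=\|P\nabla\psi\|^2+n\tau/4 .
\]
For each value of $O$, apply Hardy's inequality on $L$, centered at $P\mu$. It bounds the left side below by $\frac14(n-2)^2\,\E|\xi|^{-2}$. Since $n-2\ge\alpha d$ and $n\tau/4\le\sqrt d$, this proves~\eqref{eq:kin}.

\subsection{Potential energy}
Let $M=2K_0/\eta$, so that $\Pr[\hat v>M]\le\eta/2$. Fix $\theta\in\Theta$, and put $\varphi(y)=w(y)+\theta y$. Choose $N$ such that
\begin{equation}\label{eq:trunc}
\inf_y\,(\min(\varphi,N))_v(y)\ge\min_y\varphi_v(y)-\eta/2\qquad\text{for }0\le v\le M .
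\end{equation}
Such an $N$ exists: the growth of $\varphi$ handles large $|y|$, and Dini's theorem handles the remaining compact set.

The function $k=(N-\varphi)_+$ is Lipschitz and compactly supported. Hence $k(y)=\int\hat k(t)e^{ity}\,dt$ with $\hat k\in L^1$. Define
\[
D=\one\{\hat v\le M\}\,\frac1d\sum_j\big(k(\mu_j+\xi_j)-k_{\hat v}(\mu_j)\big),\qquad Z_j(t)=e^{it\xi_j}-e^{-t^2\hat v/2}.
\]
Let $\varsigma=\operatorname{sign}D$, which vanishes when $\hat v>M$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\E|D|=\E[\varsigma D]\le\int|\hat k(t)|\,S(t)^{1/2}\,dt,\qquad S(t)=\frac1d\sum_j\E\big|\E[\varsigma Z_j(t)\mid O]\big|^2\le4 .
\]
Using primes for the conditionally independent copy, we have $S(t)=\E[\varsigma\varsigma'\,d^{-1}\sum_jZ_j\overline{Z_j'}]$.

Take $R_0=2T_0\sqrt M$. If $|t|\le T_0$ and $\hat v,\hat v'\le M$, then~\eqref{eq:rff} applies to $t\xi$, $t\xi'$, and $t(\xi-\xi')$. It yields
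\[
\Big|\frac1d\sum_jZ_j\overline{Z_j'}\Big|\le\Big|e^{-t^2|\xi-\xi'|^2/2d}-e^{-t^2(\hat v+\hat v')/2}\Big|+3\eta'\le t^2\frac{|\xi\cdot\xi'|}d+3\eta' .
\]
By~\eqref{eq:overlap},
\[
\E|D|\le\|\hat k\|_1\left(3\eta'+T_0^2\sqrt{K_0}\,d^{-1/4}\right)^{1/2}+2\int_{|t|>T_0}|\hat k| .
\]
Choose $T_0$ large, then $\eta'$ small, then $\alpha$ as in Lemma~\ref{lem:subspace}, and finally $d$ large, so that $\E|D|\le\eta^2/(4|\Theta|)$ for every $\theta\in\Theta$. None of these choices depends on $\psi$.

By Markov's inequality, with probability at least $1-\eta$ we have $\hat v\le M$ and $|D|\le\eta/2$ for all $\theta\in\Theta$. On this event, \eqref{eq:trunc} gives
\[
\frac1d\sum_j\varphi(Y_j)\ge N-\frac1d\sum_jk(Y_j)\ge\frac1d\sum_j(\min(\varphi,N))_{\hat v}(\mu_j)-\frac\eta2\ge\min_y\varphi_{\hat v}(y)-\eta .
\]
This is~\eqref{eq:pot}.\qed

\end{document}
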